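# A (9/8+ε)-Approximation for the Parsimonious Loss of Heterozygosity Problem with Uniform Deletion Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**—The *Parsimonious Loss of Heterozygosity Problem* (PLOHP) asks for the cheapest explanation of a set of Mendelian inconsistencies by deletions and genotyping errors. It contains the minimum clique cover problem on max point-tolerance graphs, for which the best approximation ratio known so far is 2. In this article we obtain the ratio $9/8+\varepsilon$ for the PLOHP when all deletions have the same cost and the error costs are arbitrary. The algorithm is randomized, always meets this guarantee, and runs in expected polynomial time for every fixed $\varepsilon>0$. For small $\varepsilon$ the ratio is below the integrality gap of the standard clique formulation, which is at least $6/5$. The same method pierces axis-parallel rectangles that meet a common diagonal line within a factor $41/32+\varepsilon$, where the previous ratio was 4. The exponent of the running time grows very quickly with $1/\varepsilon$, so the results are of a theoretical nature.

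**Index Terms**—loss of heterozygosity, clique cover, max point-tolerance graph, rectangle piercing, approximation algorithms, linear programming, randomized rounding.

## 1 Introduction

A child who inherits a deletion appears homozygous at every *Single Nucleotide Polymorphism* (SNP) of the deleted region. At some of these SNPs, the genotypes of the child and of the parents then contradict the laws of Mendelian inheritance. Such evidence of a *Loss of Heterozygosity* (LOH) can be used to locate deletions [1], but a genotyping error produces the same signal. Halldórsson *et al.* [2] proposed to separate the two causes by parsimony, i.e., by seeking the cheapest set of deletions and errors that explains the evidence in a population.

Catanzaro, Labbé and Halldórsson [3] studied this problem, the PLOHP, as a clique partitioning problem on *LOH graphs*. They proved it $\mathcal{NP}$-hard for polymatroidal costs and gave an integer programming formulation. Its linear relaxation was almost always integral in their experiments, though not in general. Porretta *et al.* [4] later developed a branch-and-price algorithm. These works raise a basic question: how close to the most parsimonious explanation can one be sure to get in polynomial time?

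The known answers concern the case without genotyping errors. LOH graphs are now called *max point-tolerance graphs* [5] or *hook graphs*. Covering them by cliques amounts to piercing rectangles that touch a diagonal line with a corner, all from the same side. Chepoi and Felsner [6] gave a 6-approximation for piercing arbitrary rectangles that meet a monotone curve, and Correa *et al.* [7] lowered the ratio to 4. For LOH graphs, the ratio 2 was obtained in [5], [7], [8]. To our knowledge, neither 2 nor 4 has been improved since. For general rectangles, the recent theorem of Zerbib [9] has led to the ratio 657 [10].

The algorithms in [5]–[8] compare their output with a stable set. Such a comparison cannot give a ratio below $3/2$ for LOH graphs, or below 2 for rectangles meeting a diagonal [7]. A comparison with the linear relaxation of [3] cannot give a ratio below $6/5$. Moreover, for the related problem of stabbing squares by lines, the factor 2 that comes from treating the two axes separately is optimal unless $\mathcal P=\mathcal{NP}$ [11].

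In this article we show that the PLOHP with uniform deletion costs and arbitrary error costs can be approximated within $9/8+\varepsilon$, in expected polynomial time for each fixed $\varepsilon>0$. For rectangles meeting a diagonal we obtain $41/32+\varepsilon$.

The method is as follows. We cut the chromosome into blocks so that a deletion matters only to the blocks containing its two breakpoints. Solving the blocks separately pays for each deletion twice, and there are two ways of avoiding this. The two blocks of a deletion can be solved jointly, provided that only boundedly many blocks are ever solved together. Alternatively, when two deletions cross, their intersection can serve one block of each, which leads to a matching problem. A dual of this matching problem gives each deletion a *width* $\theta\in[0,1]$, the marginal cost of serving its two blocks separately. Our main structural result is that, up to small errors, the two blocks can be kept together with probability $\min\{1,2\theta\}$. The loss per deletion is therefore at most $\max_\theta\theta(1-2\theta)=1/8$.

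Several tools come from elsewhere. Our relaxation uses local distributions in the manner of Sherali and Adams [12]. Rounding such distributions on the pieces of a graph decomposition is familiar from minor-free graphs [13]. Our partition combines planar separators [14], averaging along orbits as in the theory of amenable equivalence relations [15], and Broder's min-wise sampling [16]. Counting non-crossing objects for a union bound also plays a role in [9].

## 2 Notation and problem formulation

Let $[m]=\{1,\dots,m\}$ be the set of SNP positions and $V$ the set of *sites* showing evidence of a LOH. A site $v$ has a position $x_v$ and margins $l_v\le x_v\le r_v$. A *deletion* is an interval $[a,b]$, and it *explains* $v$ if $l_v\le a\le x_v\le b\le r_v$.

In the LOH graph, two sites are adjacent when the position of each lies between the margins of the other. The sites explained by one deletion form a clique. Conversely, a clique is explained by the deletion that runs from its leftmost to its rightmost position. Hence, if all deletions have the same positive cost and we scale this cost to 1, the problem of [3] reads as follows.

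**Problem.** The PLOHP with uniform deletion costs. *Given the sites and rational error costs $g_v\ge0$, find a set $S$ of deletions minimizing*
$$\operatorname{cost}(S)=|S|+\sum_{v\text{ not explained by }S}g_v .$$

The objective of [2] is the case in which all $g_v$ are equal.

### 2.1 Rectangles meeting the diagonal

We work in a more general setting. Each site $v$ has a position $x_v\in[m]$ and a rectangle $R_v\subseteq[m]^2$, a product of two intervals, that contains $(x_v,x_v)$. A solution is a set $S$ of points, and a point *explains* $v$ if it lies in $R_v$. The cost is defined as above, and OPT denotes its minimum. We distinguish two kinds of instance by their number of *sides* $q$.

1) In a *one-sided* instance ($q=1$), $R_v=[l_v,x_v]\times[x_v,r_v]$, and only points $(a,b)$ with $a\le b$ are considered. This is exactly the problem above.
2) In a *two-sided* instance ($q=2$), there is no further restriction on rectangles or points.

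Instances with real coordinates reduce to these by ranking the coordinates, so we may assume $m\le5|V|$. Our main result is the following.

**Theorem 1.** *For every fixed $\varepsilon>0$ there is a randomized algorithm, with expected polynomial running time, that always returns a solution of cost at most*

*(i) $(9/8+\varepsilon)\,\mathrm{OPT}$ on one-sided instances, i.e., for the PLOHP with uniform deletion costs;*

*(ii) $(41/32+\varepsilon)\,\mathrm{OPT}$ on two-sided instances.*

If all $g_v=1$, an unexplained site can be given the point $(x_v,x_v)$ at no extra cost. Thus (i) applies to minimum clique cover in a max point-tolerance graph given with its representation. Likewise, (ii) applies to minimum piercing of axis-parallel rectangles that meet a common diagonal.

For comparison, the cycle of length 5 is a LOH graph [3, Fig. 5]. With $g_v=1$ its optimum is 3, while taking one half of each edge gives a fractional solution of value $5/2$. Hence the clique formulation of [3] has integrality gap at least $6/5$.

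### 2.2 Parameters

Write $t^+=\max\{t,0\}$. For $t\in[-1,1]$ set
$$c(t)=1-\frac{2t^+}{q}+\frac{(2t-1)^+}{q^2},\qquad \kappa=\max_t\; t\,c(t). \tag{1}$$
The function $c$ takes values in $[0,1]$, is non-increasing, and is 2-Lipschitz. For $q=1$ we have $\kappa=1/8$, attained at $t=1/4$. For $q=2$ we have $\kappa=9/32$, attained at $t=3/4$.

We use the following form of the planar separator theorem [14]. There is an absolute constant $c_0$ such that, given a planar graph on $N$ vertices and $D\ge1$, one can delete in polynomial time at most $N/D$ vertices so that every remaining component has at most $c_0D^2$ vertices.

Fix an even integer $K\ge10$ with $(K^3+1)^K\ge c_0K^4$, and set
$$D=K^2,\quad Q=(9K)^{K+3},\quad W=(K^3+1)^K,\quad \Lambda=3D^2WQ,\quad \tau=\Lambda^{2K^2}.$$
In what follows, "polynomial" means polynomial for fixed $K$.

## 3 A linear programming model for the PLOHP

In this section we localize the problem and describe the linear program that we shall round.

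### 3.1 Blocks

For an interval $B\subseteq[m]$, the *sites of $B$* are those with $x_v\in B$, and $\mathrm{OPT}(B)$ is the optimum for these sites alone. A point is *incident* with $B$ if at least one of its coordinates lies in $B$. The *corners* of $B$ are the at most four points whose coordinates are both endpoints of $B$.

To *clamp* a point to $B$ is to replace each coordinate by the nearest element of $B$. Clamping preserves the inequality $a\le b$. If $v$ is a site of $B$, clamping moves each coordinate towards $x_v$ without passing it, so a point of $R_v$ stays in $R_v$.

**Proposition 1.** *If a site of $B$ is not explained by a corner of $B$, then every point that explains it is incident with $B$.*

*Proof:* Clamping a point that is not incident with $B$ gives a corner. □

**Proposition 2.** *In polynomial time, one can either solve the instance exactly or partition $[m]$ into consecutive intervals $B_1,\dots,B_n$ such that $\mathrm{OPT}(B_i)<K$ for all $i$ and $n\le6\,\mathrm{OPT}/K$.*

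*Proof:* Scan $[m]$ from left to right. Close the current interval $B$ as soon as $\mathrm{OPT}(B)\ge K-1$ or the position $m$ is reached. Adding a position $x$ raises $\mathrm{OPT}(B)$ by at most 1, since $(x,x)$ explains all the new sites. Hence $\mathrm{OPT}(B)<K$ throughout, and it can be computed by enumerating sets of fewer than $K$ points. If $n=1$, this solves the instance.

Suppose $n\ge2$, so that $\mathrm{OPT}\ge K-1$. Give each $B_i$ its corners and the points of an optimal solution that are incident with it. Each point is given out at most twice, so Proposition 1 yields
$$(n-1)(K-1)\le\sum_i\mathrm{OPT}(B_i)\le2\,\mathrm{OPT}+4n .$$
Thus $n(K-5)\le3\,\mathrm{OPT}$, and $K-5\ge K/2$. □

We call $B_1,\dots,B_n$ the *blocks*. Our solution will contain the corners of all blocks. A site is *residual* if no corner of its own block explains it.

### 3.2 The formulation

For a set $U$ of blocks, let $P(U)$ be the set of points incident with a block of $U$, and let $V(U)$ be the set of residual sites of these blocks. A *configuration* for $U$ is a subset of $P(U)$ that has at most $D$ points incident with each block of $U$. Let $\mathcal C(U)$ be the set of configurations. In the following linear program, $U$ ranges over all nonempty sets of at most $\tau$ blocks.

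**Formulation 1.**
$$\begin{aligned}
\min\quad&\sum_p y_p+\sum_{v\text{ residual}}g_vz_v\\
\text{s.t.}\quad&\sum_{S\in\mathcal C(U)}w_{U,S}=1&&\forall\,U\\
&\sum_{S\in\mathcal C(U):\,p\in S}w_{U,S}=y_p&&\forall\,U,\ p\in P(U)\\
&\sum_{S\in\mathcal C(U):\,S\cap R_v=\emptyset}w_{U,S}=z_v&&\forall\,U,\ v\in V(U)\\
&w\ge0 .
\end{aligned}$$

There are $m^{O(\tau D)}$ pairs $(U,S)$, so Formulation 1 can be solved in polynomial time. Let LP denote its optimal value.

**Proposition 3.** $\mathrm{LP}\le(1+2/K)\,\mathrm{OPT}$.

*Proof:* Take an optimal solution, and call a block *overloaded* if more than $D$ points of this solution are incident with it. At most $2\,\mathrm{OPT}/K^2$ blocks are overloaded.

Consider each point incident with an overloaded block. If it is also incident with a block that is not overloaded, clamp it to that block. Otherwise, delete it. Then, for each overloaded block $B$, add an optimal solution for the sites of $B$, clamped to $B$.

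In the resulting set $S$, every block has at most $D$ incident points. By Proposition 1, an explained residual site of a block that is not overloaded remains explained. Each overloaded block contributes less than $K$ in new points and error costs. Hence $S$ costs at most $(1+2/K)\,\mathrm{OPT}$ on the residual sites. Setting $w_{U,S\cap P(U)}=1$ for every $U$ gives a feasible solution of that cost, again by Proposition 1. □

Fix an optimal solution $(w,y,z)$. We call $y(X)=\sum_{p\in X}y_p$ the *mass* of a set $X$ of points, and we denote the total mass by $Y\le\mathrm{LP}$. The constraints for a single block show that
$$\text{the points incident with any one block have mass at most }D. \tag{2}$$

Sections 4 to 6 are devoted to the following result.

**Proposition 4.** *In expected polynomial time, one can sample a solution whose expected cost is at most $(1+\kappa+10/K)\,\mathrm{LP}+18n$.*

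If $n\le\tau$, it suffices to sample from $w_{U,\cdot}$, with $U$ the set of all blocks, and to add the corners. From now on we assume $n>\tau$.

## 4 Crossing deletions

In this section we describe when one point can take over work from two others, and we measure how much can be saved in this way.

An *arc* is a point $p=(a,b)$ whose coordinates lie in different blocks. We denote the indices of these blocks by $\lambda(p)<\rho(p)$ and call them the *left* and *right* block of $p$. The *side* of $p$ is *upper* if $a<b$ and *lower* otherwise. In a one-sided instance all arcs are upper.

For an integer $L\le\tau$, divide the blocks from left to right into *$L$-groups* of $L$ blocks each, the last one possibly shorter. There are at most $2n/L$ of them. Put $\lambda_L(p)=\lceil\lambda(p)/L\rceil$ and $\rho_L(p)=\lceil\rho(p)/L\rceil$. The arc $p$ is *$L$-long* if $\lambda_L(p)<\rho_L(p)$, and *$L$-short* otherwise. We write $p\prec_Lp'$ if $p$ and $p'$ have the same side and
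$$\lambda_L(p)<\lambda_L(p')<\rho_L(p)<\rho_L(p').$$
If $L$ divides $L'$, then $p\prec_{L'}p'$ implies $p\prec_Lp'$.

**Proposition 5.** *If $p\prec_Lp'$, then a single point explains every site of $B_{\rho(p)}$ explained by $p$ and every site of $B_{\lambda(p')}$ explained by $p'$.*

*Proof:* By symmetry, assume that $p=(a,b)$ and $p'=(a',b')$ are upper. Then $a<a'<b<b'$, and we take $(a',b)$. For a site $v$ of $B_{\rho(p)}$ we have $a<a'<x_v$, so $p\in R_v$ implies $(a',b)\in R_v$. For a site $v$ of $B_{\lambda(p')}$ we have $x_v<b<b'$, so $p'\in R_v$ implies $(a',b)\in R_v$. □

### 4.1 Separated pairs

A pair $(A,A')$ of sets of arcs is *$L$-separated* if there are no $p\in A$ and $p'\in A'$ with $p\prec_Lp'$. These pairs are the obstructions to using Proposition 5, and there are few maximal ones.

**Proposition 6.** *Let $N$ be the number of $L$-groups. There is a family of at most $16^N$ $L$-separated pairs such that every $L$-separated pair is contained, componentwise, in one of them.*

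*Proof:* It suffices to prove the bound $4^N$ for the arcs of one side. Let $(A,A')$ be $L$-separated. Enlarge $A'$ to the set of all arcs with no $\prec_L$-predecessor in $A$. Then enlarge $A$ to the set of all arcs with no $\prec_L$-successor in the new $A'$. The resulting pair is $L$-separated and is determined by its second component.

Using the original $A$, define for $i\in[N]$
$$f(i)=\min\{\rho_L(p):\ p\in A,\ \lambda_L(p)<i<\rho_L(p)\},$$
with $f(i)=N+1$ if there is no such $p$. The new $A'$ is $\{p':\rho_L(p')\le f(\lambda_L(p'))\}$, so it remains to count the functions $f$.

We have $f(i)>i$, and $i<i'<f(i)$ implies $f(i')\le f(i)$. Hence $f(i)$ is the least value exceeding $i$ among $f(1),\dots,f(i)$. We can therefore recover $f(N),f(N-1),\dots,f(1)$ in turn from the multiset of values of $f$. There are at most $\binom{2N-1}{N}\le4^N$ such multisets. □

For a pair $(A,A')$ we write
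$$\delta_p(A,A')=\mathbf 1[p\in A]+\mathbf 1[p\in A']-1\in\{-1,0,1\}.$$

### 4.2 Pages and widths

**Proposition 7.** *In polynomial time, one can find $L=\Lambda^j$ with $0\le j<2K^2$, and sets of arcs $F_1,\dots,F_K$, called* pages, *with the following properties. Put $L'=\Lambda L$, let $E$ be the set of $L'$-long arcs, and let the* width *$\theta_p$ be the fraction of the pages that contain $p$.*

*(a) The pages containing a given arc have consecutive indices.*

*(b) If $p\in F_k$, $p'\in F_{k'}$ and $p\prec_Lp'$, then $k<k'$.*

*(c) The $L$-long arcs outside $E$ have mass at most $Y/K^2$.*

*(d) Every $L'$-separated pair $(A,A')$ satisfies*
$$\sum_{p\in E}y_p\,c(\theta_p)\,\delta_p(A,A')\le(\kappa+7/K)\,Y .$$

*Proof:* A *price system at scale $L$* assigns numbers $\alpha_p,\beta_p\in[0,1]$ to every arc so that $\beta_p\le\alpha_{p'}$ whenever $p\prec_Lp'$. Let $\psi(t)=\int_0^tc(u)\,du$, which is concave and piecewise quadratic. For $0\le j\le2K^2$, let $\Psi_j$ be the maximum of
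$$\sum_{p}y_p\,\psi(\beta_p-\alpha_p)$$
over the price systems at scale $\Lambda^j$. With one variable for each arc and each piece of $\psi$, this is a convex quadratic program. It can therefore be solved exactly in polynomial time [17]. Let $\sigma_j$ be the mass of the $\Lambda^j$-short arcs.

Both $\Psi_j$ and $\sigma_j$ are non-decreasing in $j$ and lie in $[0,Y]$. Hence some $j<2K^2$ satisfies
$$(\Psi_{j+1}-\Psi_j)+(\sigma_{j+1}-\sigma_j)\le Y/K^2 .$$
Set $L=\Lambda^j$, which gives (c). Let $(\alpha,\beta)$ be optimal at scale $L$, and put $t_p=\beta_p-\alpha_p$.

Now let $(A,A')$ be $L'$-separated. Set $\beta'_p=\mathbf 1[p\in A]$ and $\alpha'_p=1-\mathbf 1[p\in A']$ for $p\in E$, and set $\alpha'_p=\beta'_p=0$ for the other arcs. This is a price system at scale $L'$. The difference $t'_p=\beta'_p-\alpha'_p$ equals $\delta_p(A,A')$ on $E$ and 0 elsewhere.

The combination $(1-1/K)(\alpha,\beta)+(1/K)(\alpha',\beta')$ is also a price system at scale $L'$. Since $c$ is 2-Lipschitz, we have $\psi(t+d)\ge\psi(t)+c(t)d-d^2$. We apply this with $d=(t'_p-t_p)/K$, so that $|d|\le2/K$, and obtain
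$$\frac Y{K^2}\ge\Psi_{j+1}-\Psi_j\ge\frac1K\sum_py_p\,c(t_p)(t'_p-t_p)-\frac{4Y}{K^2}.$$
As $t_p\,c(t_p)\le\kappa$, it follows that
$$\sum_{p\in E}y_p\,c(t_p)\,\delta_p(A,A')\le(\kappa+5/K)\,Y. \tag{3}$$

Finally, let $F_k=\{p:\lfloor K\alpha_p\rfloor<k\le\lfloor K\beta_p\rfloor\}$. Property (a) is clear. In the situation of (b) we have $k\le\lfloor K\beta_p\rfloor\le\lfloor K\alpha_{p'}\rfloor<k'$. Moreover, $|\theta_p-t_p^+|\le1/K$ and $c(t_p^+)=c(t_p)$, so $|c(\theta_p)-c(t_p)|\le2/K$. Together with (3), this gives (d). □

## 5 Partitioning the blocks

In this section we construct a random partition of the blocks into parts of bounded size. Up to small errors, it keeps the two blocks of an arc $p\in E$ together with probability at least $1-c(\theta_p)$.

Fix $L$, $L'$, $E$ and the pages from Proposition 7. We call the $L$-groups *units* and the $QL$-groups *segments*. Since $QL$ divides $L'$, every arc of $E$ joins two different segments, its *left* and its *right* segment. Put $s=WQL$, so that $L'=3D^2s$ and $s\le\tau$. Let $\mathcal S$ be the family given by Proposition 6 at scale $L'$. This family is used only in the analysis.

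**Proposition 8.** *Suppose the blocks are partitioned into classes of at most $s$ blocks, and each class carries an independent random variable. For each $\pi\in\mathcal S$, let $Z_\pi$ be a function of these variables that changes by at most $Db$ when the variable of a class of $b$ blocks is changed. Then*
$$\mathbb E\max_{\pi\in\mathcal S}Z_\pi\le\max_{\pi\in\mathcal S}\mathbb E Z_\pi+n .$$

*Proof:* A function $Z$ of independent variables with bounded differences $d_i$ satisfies $\mathbb E\,e^{t(Z-\mathbb EZ)}\le e^{t^2\sum_id_i^2/8}$. Consequently, for $M$ such functions, the expected maximum of $Z-\mathbb EZ$ is at most $\big(\tfrac12(\ln M)\sum_id_i^2\big)^{1/2}$; see [18, Sections 2.5 and 6.1]. Here $\sum_id_i^2\le D^2sn$ and
$$\ln|\mathcal S|\le\frac{2n}{L'}\ln16\le\frac{2n}{D^2s}.$$
The bound is therefore at most $n$. □

### 5.1 Claiming arcs

Consider any division $\mathcal J$ of the units into intervals. Fix a page and a side, and make two members of $\mathcal J$ adjacent if an arc of this page and side joins them. By Proposition 7(b), no two edges of this graph cross in the left-to-right order. The graph is thus outerplanar and has fewer than $2|\mathcal J|$ edges. Summing over pages and sides,
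$$\text{at most }4K|\mathcal J|\text{ unordered pairs of members of }\mathcal J\text{ are joined by arcs of }F_1\cup\dots\cup F_K. \tag{4}$$

For the same reason, the graph formed on the segments by the arcs of $E\cap F_{K/2}$ is planar: draw the upper arcs above a line and the lower arcs below it. Apply the separator theorem of Section 2.2 to this graph. The remaining components, and the deleted segments taken singly, are called *clusters*. A cluster has at most $W$ segments, hence at most $s$ blocks.

Call an arc of $E\cap F_{K/2}$ *exceptional* if it joins different clusters. Every such arc has an end in a deleted segment, and at most $2n/(QLD)$ segments were deleted. By (2), the exceptional arcs have mass at most $2n$.

We now make the following independent choices. Each cluster draws an index $k$ uniformly from $\{1,\dots,K/2\}$, and all its segments inherit this index. Each segment draws one of the $q$ sides uniformly. A segment $H$ with index $k$ *claims* an arc $p\in E$ if $p$ has the side drawn by $H$ and either

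1) $H$ is the right segment of $p$ and $p\in F_{k+K/2}$, or
2) $H$ is the left segment of $p$ and $p\in F_k$.

Let $C$ be the set of arcs of $E$ that no segment claims.

**Proposition 9.**
$$\mathbb E\max_{(A,A')\in\mathcal S}\ \sum_{p\in C}y_p\,\delta_p(A,A')\le(\kappa+7/K)\,Y+3n .$$

*Proof:* Let $p\in E$ be non-exceptional. Consider the two events that the index of the left segment of $p$, respectively of its right segment, selects a page containing $p$. Their probabilities add up to $2\theta_p$. We show that their intersection has probability $(2\theta_p-1)^+$.

If one of the events is impossible, then $\theta_p\le1/2$ and the assertion holds. Otherwise $p\in F_{K/2}\cap F_{K/2+1}$ by Proposition 7(a). Since $p$ is not exceptional, its two segments share one index $k$. The first event says that $k$ lies in a final interval of $\{1,\dots,K/2\}$, and the second that it lies in an initial interval. The lengths of these intervals add up to $K\theta_p$, which proves the assertion.

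The two segments draw their sides independently. Hence $p$ is claimed with probability $2\theta_p/q-(2\theta_p-1)^+/q^2$, and (1) gives $\Pr[p\in C]=c(\theta_p)$.

For a fixed pair, Proposition 7(d) now bounds the expectation of the sum by $(\kappa+7/K)Y+2n$, where $2n$ accounts for the exceptional arcs. By (2), changing all the choices made in a cluster of $b$ blocks changes the sum by at most $Db$. Proposition 8 completes the proof. □

### 5.2 Keeping the claimed arcs

A partition of the blocks *cuts* an arc if the two blocks of the arc lie in different parts. The claimed arcs come from many pages and need not form a planar graph. However, they closely follow a single piecewise monotone map, and we group the units according to their orbits under this map.

**Proposition 10.** *For every outcome of the choices in Section 5.1, one can sample in expected polynomial time a partition of the blocks such that every part is a union of units, every part has at most $s$ blocks, and the expected mass of the claimed arcs that are cut is at most $10n+2Y/K$.*

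*Proof:* We proceed in five steps.

*Step 1: Bounding the degree.* If the claimed arcs between two segments have total mass less than $QL/K$, discard them. By (4), the discarded mass is at most
$$4K\cdot\frac{2n}{QL}\cdot\frac{QL}K=8n .$$
Let $\Gamma$ be the graph formed on the segments by the remaining claimed arcs. By (2), its maximum degree is at most $DK=K^3$.

Give each remaining arc an *owner*, namely one of the segments that claim it. Of the two units joined by the arc, the one inside the owner is its *near end* and the other is its *far end*.

*Step 2: Ordering the arcs of a segment.* Let $H$ be a segment with index $k$. List the arcs owned by $H$, placing those claimed under rule 1) before those claimed under rule 2). Within each class, sort by increasing near end and break ties by decreasing far end. We show that

- the near ends are non-decreasing along the whole list, and
- the far ends are non-increasing within each class.

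All listed arcs have the same side. The far ends of the first class lie to the left of $H$, and those of the second class lie to its right. Suppose that $p$ is in the first class, $p'$ is in the second, and the near end of $p'$ strictly precedes that of $p$. Then $p\prec_Lp'$, and Proposition 7(b) gives $k+K/2<k$, which is false. This proves the first property. Next, suppose that $p$ and $p'$ are in the same class and each end of $p$ strictly precedes the corresponding end of $p'$. Then again $p\prec_Lp'$, although the two arcs share a page. This proves the second property.

Let $\mathcal J$ be a division of the units into intervals that refines the segments. A *$\mathcal J$-jump* is a pair of consecutive arcs of a list whose far ends lie in different members of $\mathcal J$. In the list of $H$, the arcs with far end in a given $J\in\mathcal J$ belong to one class and are consecutive. So the number of jumps is at most the number of pairs $(H,J)$ for which such an arc exists. Distinct pairs $(H,J)$ yield distinct ordered pairs of members of $\mathcal J$ joined by a claimed arc. By (4),
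$$\text{there are at most }8K|\mathcal J|\ \ \mathcal J\text{-jumps in all lists together.} \tag{5}$$

*Step 3: The map.* Let $H(u)$ be the segment containing the unit $u$. If $H(u)$ owns no arc, let $\varphi(u)$ be the first unit of $H(u)$. Otherwise, select the first arc in the list of $H(u)$ whose near end is at or after $u$, or the last arc of the list if there is none. Let $\varphi(u)$ be the far end of the selected arc. By Steps 1 and 2:

- as $u$ moves to the right within a segment, the selected arc never moves backwards in the list;
- if $u$ is the near end of some arc, then the selected arc has near end $u$;
- the segments $H(u)$ and $H(\varphi(u))$ are equal or adjacent in $\Gamma$.

The *itinerary* of $u$ is the sequence
$$\big(H(u),\,H(\varphi(u)),\,\dots,\,H(\varphi^K(u))\big).$$

Let $\mathcal J_0$ be the division into segments. Obtain $\mathcal J_{i+1}$ by splitting each segment into the maximal runs of units that $\varphi$ maps into a single member of $\mathcal J_i$. By induction, units in the same member of $\mathcal J_i$ agree in the first $i+1$ terms of their itineraries. At each boundary between two runs of a segment, the selected arc passes a $\mathcal J_i$-jump, and different boundaries pass different jumps. Hence (5) gives
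$$|\mathcal J_{i+1}|\le|\mathcal J_0|+8K|\mathcal J_i|\le9K|\mathcal J_i| ,$$
and therefore $|\mathcal J_K|\le(9K)^K\cdot2n/(QL)$.

*Step 4: Most arcs shift the itinerary.* Call a unit *ambiguous* if it is the near end of two arcs whose far ends lie in different members of $\mathcal J_K$. The arcs with a given near end are consecutive in their list, so each ambiguous unit accounts for its own $\mathcal J_K$-jump. By (2) and (5), the arcs with an ambiguous near end have mass at most
$$8K\,|\mathcal J_K|\cdot DL\le\frac{2n\,(9K)^{K+1}D}{Q}\le2n .$$
Discard these arcs as well.

Consider a surviving arc with near end $u$ and far end $u'$. Both $u'$ and $\varphi(u)$ are far ends of arcs with near end $u$. They therefore lie in the same member of $\mathcal J_K$ and have the same itinerary. Thus the last $K$ terms of the itinerary of $u$ are the first $K$ terms of the itinerary of $u'$.

*Step 5: The partition.* A *token* is a pair $(H,i)$, where $H$ is a segment and $1\le i\le K+1$. Let $T(u)$ be the set of tokens $(H,i)$ such that $H$ occurs at least $i$ times in the itinerary of $u$. Then $|T(u)|=K+1$. Order all tokens uniformly at random, and label each unit $u$ with the first token of $T(u)$. Units with the same label form one part.

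The units labelled $(H,i)$ lie in segments at distance at most $K$ from $H$ in $\Gamma$. There are at most $(K^3+1)^K=W$ such segments, so a part has at most $s$ blocks.

For a surviving arc with ends $u$ and $u'$, Step 4 gives $|T(u)\cap T(u')|\ge K$. The two labels agree whenever the first token of $T(u)\cup T(u')$ lies in the intersection. Hence the arc is cut with probability at most $2/(K+2)$. The discarded arcs have mass at most $10n$, and the bound follows. □

## 6 The rounding algorithm

We now combine the two ways of saving a deletion. The algorithm performs the following steps.

1) Make the choices of Section 5.1, obtaining $C$, and sample a partition as in Proposition 10.
2) Independently for each part $U$, sample a configuration $S_U$ with probabilities $w_{U,\cdot}$. This is possible because $|U|\le s\le\tau$.
3) Output the corners of all blocks and every sampled point that is not in $C$.
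4) For $p\in C$, create a *left stub* of $p$ if $p\in S_U$ for the part $U$ containing its left block. Create a *right stub* of $p$ in the same way, using its right block.
5) Join the right stub of $p$ to the left stub of $p'$ whenever both exist and $p\prec_{L'}p'$. Compute a maximum matching of this bipartite graph.
6) For each matched pair, output the point given by Proposition 5. For each unmatched stub, output its arc.

*Proof of Proposition 4:* We first bound the error costs. Let $v$ be a residual site of a block $B$ in a part $U$, and suppose that some $p\in S_U$ explains $v$. If $p\notin C$, then $p$ is output. If $p\in C$, then $B$ is the left or the right block of $p$ by Proposition 1. The corresponding stub exists, and the point output for it explains $v$. Hence $v$ is unexplained with probability at most $z_v$, and the expected error cost is at most $\mathrm{LP}-Y$.

To count the points, condition on the outcome of step 1. Let $C'$ be the set of cut arcs outside $C$. A cut arc can be sampled by two parts and any other point by only one, each time with probability $y_p$. So the expected number of points output in step 3 is at most
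$$4n+Y-y(C)+y(C'). \tag{6}$$

Step 6 outputs at most as many points as there are stubs, minus the size of the matching. By König's theorem, this is the size of a maximum stable set of the bipartite graph. The right stubs and the left stubs of a stable set determine an $L'$-separated pair. By Proposition 6, step 6 therefore outputs at most $\max_{(A,A')\in\mathcal S}Z_{A,A'}$ points, where $Z_{A,A'}$ is the number of right stubs of arcs in $A$ plus the number of left stubs of arcs in $A'$.

Each of the two stubs of an arc $p\in C$ exists with probability $y_p$. Thus
$$\mathbb E\,Z_{A,A'}=y(C)+\sum_{p\in C}y_p\,\delta_p(A,A').$$
A configuration $S_U$ creates at most $D|U|$ stubs and does not affect the others. By Proposition 8, the expected number of points output in step 6 is at most
$$y(C)+\max_{(A,A')\in\mathcal S}\ \sum_{p\in C}y_p\,\delta_p(A,A')+n. \tag{7}$$

We now average over step 1. Parts are unions of units, so no $L$-short arc is cut. An arc of $C'$ is therefore either a claimed arc or an $L$-long arc outside $E$. Propositions 7(c) and 10 give
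$$\mathbb E\,y(C')\le10n+2Y/K+Y/K^2 .$$
Adding (6) and (7) and using Proposition 9, we find that the expected number of points is at most $Y+(\kappa+10/K)Y+18n$. Adding the error cost and using $Y\le\mathrm{LP}$ completes the proof. □

*Proof of Theorem 1:* Assume $\varepsilon\le1$, and take $K\ge250/\varepsilon$ as in Section 2.2. If Proposition 2 solves the instance, we are done. Otherwise, Propositions 2 and 3 show that
$$\mathrm{LB}=\max\Big\{\frac{\mathrm{LP}}{1+2/K},\ \frac{Kn}6\Big\}$$
is a lower bound on OPT, and the algorithm can compute it. By Proposition 4, one run of the rounding has expected cost at most
$$\Big[\Big(1+\kappa+\frac{10}K\Big)\Big(1+\frac2K\Big)+\frac{108}K\Big]\mathrm{LB}\le\Big(1+\kappa+\frac{125}K\Big)\mathrm{LB}\le\Big(1+\kappa+\frac\varepsilon2\Big)\mathrm{LB}.$$
By Markov's inequality, a run has cost at most $(1+\kappa+\varepsilon)\,\mathrm{LB}$ with probability at least $\varepsilon/5$. We repeat the rounding until this happens, which takes at most $5/\varepsilon$ runs in expectation. Finally, $1+\kappa$ equals $9/8$ for $q=1$ and $41/32$ for $q=2$. □

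## 7 Conclusion

In this article we showed that the PLOHP with uniform deletion costs and arbitrary error costs can be approximated within $9/8+\varepsilon$, in expected polynomial time for each fixed $\varepsilon>0$. The same ratio holds for clique cover in max point-tolerance graphs with a given representation, and the ratio $41/32+\varepsilon$ holds for piercing rectangles that meet a diagonal. In each case the algorithm also computes a lower bound that certifies its answer. For small $\varepsilon$, no stable set can certify these ratios in general, and the relaxation of [3] cannot certify the first one.

The results have three limitations. The running time is $m^{K^{O(K^3)}}$ times a polynomial in the input size, with $K=O(1/\varepsilon)$, so the algorithm is not meant for genomic data and we report no experiments. Proposition 5 replaces deletions by new ones, so the proof does not cover deletion costs that depend on location. Finally, we prove no hardness result and do not claim that $9/8$ is the best possible ratio.
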